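# A Short Analysis of Forest Sampling for Current Flow Group Closeness Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Xia and Zhang proposed two greedy algorithms, ForestCFCM and SchurCFCM, that sample spanning forests to find $k$ nodes of large current flow closeness centrality. For both they state an approximation factor of $1-\frac{k}{k-1}\frac1{\mathrm e}-\epsilon$ and a running time of $\tilde O(k\epsilon^{-2}n\tau^2d^{2\tau+2})$ on real-world graphs with $n$ nodes, diameter $\tau$ and maximum degree $d$. We give a short proof of these guarantees for every connected unweighted graph, $2\le k<n$ and $0<\epsilon<1$, with success probability $1-1/n$ and with time bounded in expectation. We keep the estimators and selection rules, but reset the sampling parameters and do not stop early. The proof needs only additive accuracy in the inverse Laplacian submatrix. It also removes the term $-\epsilon$ from the factor, which is measured as in their theorem, and it shows that ForestCFCM needs only $O(k\epsilon^{-2}\tau^2d^2\log n)$ forests per round.

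**Index Terms**—current flow closeness, spanning forest, greedy algorithm, Schur complement.

## I. Introduction

Current flow closeness centrality (CFCC) rates a node by its resistance distances to all other nodes [1]. Li *et al.* [2] extended it to node groups and studied current flow closeness maximization (CFCM), the problem of finding the most central group of $k$ nodes. They proved that CFCM is NP-hard and gave greedy algorithms based on matrix inversion and on Laplacian solvers.

Xia and Zhang [3] replaced the solver by random spanning forests. Their main results, Theorems 3.11 and 4.7, state the same guarantee for ForestCFCM and SchurCFCM. Their analysis approximates every entry of an inverse Laplacian submatrix within a relative error. This requires a lower bound on the entries and leads to a sample size exponential in the diameter.

**Contributions.** We observe that small entries do not matter. The square root of a marginal gain is the length of a normalized column of the inverse. By the triangle inequality, small additive errors in the entries barely change this length, and the greedy recursion absorbs the loss. For connected unweighted graphs, and with the fixed sample sizes given below, we obtain the following.

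- One deterministic lemma controls the greedy step of both algorithms. For ForestCFCM, its hypothesis follows directly from Hoeffding's inequality and the Johnson–Lindenstrauss (JL) lemma.
- Both algorithms meet the approximation guarantee and, in expectation, the time bound stated in [3]. No scale-free or small-world assumption is needed.
- The sample sizes are polynomial in the diameter. In particular, ForestCFCM takes expected time $\tilde O(n)$ when $k$, $1/\epsilon$, the diameter and the maximum degree are polylogarithmic in $n$.

## II. Preliminaries

### A. Notations

Throughout, $G=(V,E)$ is a connected, simple, unweighted, undirected graph with $n$ nodes, $m$ edges, diameter $\tau$ and maximum degree $d$. We assume $2\le k<n$ and $0<\epsilon<1$, so $d\ge2$. Counting nodes by distance from a fixed node gives $n\le2d^\tau$. Also $d\tau\le d^\tau$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $S+u$ for $S\cup\{u\}$, and $\tilde x\approx_\theta x$ for $|\tilde x-x|\le\theta x$. Our parameters are

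$$
\theta=\frac{\epsilon}{40},\qquad \gamma=\frac{\theta}{\sqrt k},\qquad \delta=\frac{\gamma}{2d},\qquad p=\frac1{4n^4},
$$

$$
r=\big\lceil 2\tau^2\delta^{-2}\ln(2/p)\big\rceil,\qquad w=\min\big\{n,\ \lceil 8\theta^{-2}\ln(2/p)\rceil\big\}.
$$

Thus $r=O(k\epsilon^{-2}\tau^2d^2\log n)$. When setting sample sizes, one may replace $\tau$ by twice the depth of a breadth-first search (BFS) tree. This changes only constants.

### B. Laplacian Matrices, Random Walks and Spanning Forests

Let $L$ be the Laplacian of $G$. For nonempty $S\subset V$, let $L_{-S}$ be $L$ without the rows and columns in $S$. Let $M^S$ be the symmetric $n\times n$ matrix obtained by padding $L_{-S}^{-1}$ with zeros. We write $M$ when $S$ is clear.

We use two standard interpretations. First, $d_uM_{vu}$ is the expected number of visits to $u$ by a random walk from $v$ before it hits $S$, where $d_u$ is the degree of $u$. Second, $M_{uu}$ is the effective resistance between $u$ and $S$, which is at most their distance. Hence

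$$
1/d\le M_{uu}\le\tau\qquad(u\notin S). \tag{1}
$$

A *forest rooted at $S$* is a spanning forest with exactly one node of $S$ in each tree. We write $\rho_v$ for the root of $v$. Wilson's algorithm samples such a forest uniformly by adding loop-erased random walks, started from the nodes in any order. Its expected number of steps is $\sum_vd_vM_{vv}\le2m\tau$ [4], [5].

### C. Group Centrality and Its Maximization

The CFCC of $S$ is $n/f(S)$, where $f(S)=\operatorname{Tr}M^S$. Let $S^*$ minimize $f$ over sets of size $k$, and let $u^*$ minimize $f(u)=f(\{u\})$ over nodes. Since $f(u)=\operatorname{Tr}L^\dagger+nL^\dagger_{uu}$, this is the node $u^*$ of [3]. The marginal gain of $u\notin S$ is $\Delta(u,S)=f(S)-f(S+u)$.

The next lemma is known [2], [6]. We include its short proof.

**Lemma 2.1.** *For nonempty $S$ and $u\notin S$, we have $\Delta(u,S)=\|Me_u\|^2/M_{uu}$. If also $|S|<k$, then*

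$$
\max_{u\notin S}\Delta(u,S)\ \ge\ \frac{f(S)-f(S^*)}{k}\ \ge\ 0 .
$$

*Proof.* Let $h(v)$ be the probability that a walk from $v$ hits $u$ before $S$. Splitting the walk at its first visit to $u$ gives $M_{vu}=h(v)M_{uu}$ and $M_{vv}-M^{S+u}_{vv}=h(v)M_{uv}$. Summing over $v$,

$$
\Delta(u,S)=M_{uu}\sum_vh(v)^2=\|Me_u\|^2/M_{uu}.
$$

In particular $f$ is decreasing, so $f(S^*)\le f(S)$. Enlarging $S$ can only lower $M_{uu}$ and $h$, and hence $\Delta(u,S)$. Adding the nodes of $S^*$ one at a time therefore gives

$$
f(S)-f(S^*)\le f(S)-f(S\cup S^*)\le\sum_{u\in S^*\setminus S}\Delta(u,S).\qquad\blacksquare
$$

### D. State-of-the-art Analysis

**Stated Guarantee.** According to [3], on a real-world graph each algorithm takes time $\tilde O(k\epsilon^{-2}n\tau^2d^{2\tau+2})$, with each forest charged its expected cost. With probability $1-1/n$, its output $S_k$ satisfies

$$
(1+\epsilon)f(u^*)-f(S_k)\ge\Big(1-\frac{k}{k-1}\frac1{\mathrm e}-\epsilon\Big)\big((1+\epsilon)f(u^*)-f(S^*)\big). \tag{2}
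$$

Since $n\le2d^\tau$, this time bound is at least cubic, and the exact greedy algorithm of [2] already meets it. The content of the theorems is that the *sampling* algorithms have these guarantees, and this is what we prove.

**Discussion.** The proof of Lemma 3.9 in [3] bounds the entries of $L_{-S}^{-1}$ from below by $d_{\max}(S)^{-\tau-1}$, where $d_{\max}(S)$ is the maximum degree of $G-S$. This fails when $S$ separates two nodes, because their entry is then zero.

The printed sample size also needs adjustment. It vanishes when $S$ is a vertex cover. Moreover, updating $\Theta(\epsilon^{-2}\log n)$ sketch rows for that many forests gives a factor $\epsilon^{-4}$ rather than $\epsilon^{-2}$. We therefore use our own sample sizes and sketch dimension. We also omit the early stopping test, which Remark 4.5 discusses. We assume no lemma of [3].

## III. Algorithm Based on Forest Sampling

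We first estimate $M$ within an additive error (Lemmas 3.1 and 3.2). We then show that this suffices for the first selection (Lemma 3.3) and for all later ones (Lemma 3.4). Theorem 3.5 combines these steps.

### A. Estimation of Laplacian Submatrix Inverse

Fix a BFS forest from $S$, and let $\mathcal P_u$ be its path from $u$ to $S$. In a uniform forest rooted at $S$, consider the path from $v$ to $\rho_v$. Let $J_v(a,b)$ be $1$ if this path steps from $a$ to $b$, $-1$ if it steps from $b$ to $a$, and $0$ otherwise. The estimator of [3] is the average $\bar X$, over $r$ independent forests, of the matrix $X$ with entries

$$
X_{vu}=\sum_{(a,b)\in\mathcal P_u}J_v(a,b).
$$

Like $M$, it vanishes in the rows and columns of $S$.

**Lemma 3.1.** *We have $\mathbb EX=M$. Each entry of $\bar X$ is within $\delta$ of that of $M$, except with probability $p$.*

*Proof.* The first claim is Kirchhoff's theorem, and we recall the classical argument [7, Ch. II]. Fix $v\notin S$, and let $N$ be the number of forests rooted at $S$. Let $N\psi(a)$ be the number of forests rooted at $S+v$ in which $\rho_a=v$.

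Deleting an edge $ab$ maps the forests rooted at $S$ with $J_v(a,b)=1$ bijectively to the forests rooted at $S+v$ with $\rho_a=v\ne\rho_b$. Hence $\mathbb EJ_v(a,b)=\psi(a)-\psi(b)$.

For $a\notin S$, the sum $\sum_{b\sim a}J_v(a,b)$ is $1$ if $a=v$ and $0$ otherwise. So $L\psi=e_v$ outside $S$. As $\psi=0$ on $S$, we get $\psi=Me_v$. The sum along $\mathcal P_u$ now telescopes to $\mathbb EX_{vu}=\psi(u)=M_{vu}$.

Finally, $|X_{vu}|\le\tau$, so Hoeffding's inequality [8] gives

$$
\Pr\big(|\bar X_{vu}-M_{vu}|>\delta\big)\le2\exp\big(-r\delta^2/(2\tau^2)\big)\le p.\qquad\blacksquare
$$

The matrix $\bar X$ is never stored. As in [3], we keep its diagonal and a sketch $W\bar X$. Here $W$ is a $w\times n$ matrix of independent uniform signs divided by $\sqrt w$, except that $W=I$ when $w=n$.

The JL lemma in the form of [9] says that such a sign matrix satisfies $\|Wx\|^2\approx_\theta\|x\|^2$ for a fixed vector $x$, except with probability $2\exp(-w(\theta^2/4-\theta^3/6))$. With our choice of $w$,

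$$
\Pr\big(\|Wx\|^2\not\approx_\theta\|x\|^2\big)\le p. \tag{3}
$$

**Lemma 3.2.** *The diagonal of $\bar X$, its column sums and $W\bar X$ can be computed in expected time $O(r(m\tau+nw))$.*

*Proof.* A forest costs $O(m\tau)$ in expectation. Depth-first search timestamps give each $J_u(a,b)$ in constant time, so the diagonal of $X$ costs $O(n\tau)$.

For a vector $z$, compute the sums of $z$ over all subtrees of the sampled forest. Then $\sum_vz_vJ_v(a,b)$ is the subtree sum at $a$ if $b$ is the parent of $a$. It is minus the subtree sum at $b$ if $a$ is the parent of $b$, and it is zero otherwise. Prefix sums along the BFS forest now give $z^\top X$ in time $O(n)$. Apply this to $z=\mathbf 1$ and to the rows of $W$. $\blacksquare$

### B. Selection from Additive Estimates

**Lemma 3.3.** *Let $S=\{s\}$, and suppose every entry of $\bar X$ is within $\delta$ of that of $M$. Then a node $u_1\in V$ minimizing $x_u=n\bar X_{uu}-2\sum_v\bar X_{vu}$ satisfies*

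$$
f(u_1)\le(1+5\theta)f(u^*). \tag{4}
$$

*Proof.* The resistance distance between $u$ and $v$ is $M_{uu}+M_{vv}-2M_{vu}$. Summing over $v$ gives $f(u)=f(s)+nM_{uu}-2\sum_vM_{vu}$. Thus $x_u$ is within $3n\delta$ of $f(u)-f(s)$, and

$$
f(u_1)\le f(u^*)+6n\delta\le f(u^*)+3\theta n/d.
$$

By (1), $f(u^*)\ge(n-1)/d\ge2n/(3d)$, which gives (4). $\blacksquare$

Call an $n\times n$ matrix $\hat M$ *accurate for $S$* if

$$
|\hat M_{vu}-M_{vu}|\le\gamma\sqrt{M_{vv}M_{uu}}\qquad\text{for all }u,v\in V.
$$

By (1), $\bar X$ is accurate whenever all its entries are within $\delta$ of those of $M$. The next lemma is the core of the proof.

**Lemma 3.4.** *Let $1\le|S|<k$. Suppose $\hat M$ is accurate for $S$, and $\|W\hat Me_a\|^2\approx_\theta\|\hat Me_a\|^2$ for all $a\in V$. If $u$ maximizes $\Delta'(a)=\|W\hat Me_a\|^2/\hat M_{aa}$ over $a\notin S$, then*

$$
\Delta(u,S)\ge\frac{f(S)-f(S^*)}{k}-\frac{8\theta f(S)}{k}. \tag{5}
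$$

*Proof.* Put $\lambda=\sqrt{f(S)/k}$ and $\mu=\sqrt{(f(S)-f(S^*))/k}$, so that $\mu\le\lambda$. For $a\notin S$, put $t_a=\|\hat Me_a\|/\sqrt{M_{aa}}$.

Accuracy gives $\|(\hat M-M)e_a\|^2\le\gamma^2M_{aa}f(S)$. By Lemma 2.1 and the triangle inequality,

$$
\big|t_a-\sqrt{\Delta(a,S)}\big|\le\gamma\sqrt{f(S)}=\theta\lambda .
$$

Accuracy also gives $\hat M_{aa}\approx_\theta M_{aa}$. Hence $\eta t_a^2\le\Delta'(a)\le t_a^2/\eta$, where $\eta=\frac{1-\theta}{1+\theta}\ge1-2\theta$. By the choice of $u$, we get $t_u\ge(1-2\theta)t_a$ for every $a\notin S$.

Lemma 2.1 provides a node $a$ with $\sqrt{\Delta(a,S)}\ge\mu$. Therefore

$$
\sqrt{\Delta(u,S)}\ge(1-2\theta)(\mu-\theta\lambda)-\theta\lambda\ge\mu-4\theta\lambda .
$$

Finally, $\Delta(u,S)\ge2\mu\sqrt{\Delta(u,S)}-\mu^2\ge\mu^2-8\theta\lambda^2$, which is (5). $\blacksquare$

### C. Algorithm Design and Analyses

> **Algorithm 1: ForestCFCM$(G,k,\epsilon)$**
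>
> 1. Let $s$ be a node of maximum degree. Sample $r$ forests rooted at $\{s\}$, and set $S_1=\{u_1\}$ with $u_1$ as in Lemma 3.3.
> 2. For $i=1,\dots,k-1$:
>    - (a) Sample $r$ new forests rooted at $S_i$, and let $\hat M=\bar X$.
>    - (b) Using a new independent sketch $W$, find $u\notin S_i$ maximizing $\|W\hat Me_u\|^2/\hat M_{uu}$. Set $S_{i+1}=S_i+u$.
> 3. Return $S_k$.

If a quotient is undefined, the round selects an arbitrary new node. This happens only on the failure events counted below.

**Theorem 3.5.** *For every connected unweighted graph, $2\le k<n$ and $0<\epsilon<1$, with probability at least $1-1/n$ the output of Algorithm 1 satisfies*

$$
(1+\epsilon)f(u^*)-f(S_k)\ge\Big(1-\frac{k}{k-1}\frac1{\mathrm e}\Big)\big((1+\epsilon)f(u^*)-f(S^*)\big), \tag{6}
$$

*and hence (2). Its expected running time is*

$$
O\big(k^2\epsilon^{-2}\tau^2d^2(m\tau+nw)\log n\big)\subseteq O\big(k\epsilon^{-2}n\tau^2d^{2\tau+2}\log n\big).
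$$

*Proof.* In each round, condition on the earlier rounds. Apply Lemma 3.1 to the $n^2$ entries of $\bar X$. Apply (3) to the $n$ columns of $\hat M$, which are independent of $W$. Then (4) holds, and (5) holds in every later round, except with total probability $k(n^2+n)p<1/n$.

Let $D_i=f(S_i)-f(S^*)$. By (5) and $f(S_i)\le f(S_1)$,

$$
D_{i+1}\le(1-1/k)D_i+8\theta f(S_1)/k .
$$

Put $q=(1-1/k)^{k-1}$, so that $\frac1{\mathrm e}\le q\le\frac k{k-1}\frac1{\mathrm e}$. Iterating, and using $8\le22q$, we obtain

$$
D_k\le qD_1+8\theta f(S_1)\le q\big((1+22\theta)f(S_1)-f(S^*)\big)\le q\big((1+\epsilon)f(u^*)-f(S^*)\big).
$$

The last step uses (4) and $(1+22\theta)(1+5\theta)\le1+\epsilon$. Since $f(u^*)\ge f(S^*)$, the last bracket is nonnegative. Rearranging gives (6), and (2) follows.

Lemma 3.2 gives the first time bound. The second follows from $k(m\tau+nw)\le n^2(d\tau+n)\le6nd^{2\tau}$. $\blacksquare$

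## IV. Algorithm Based on Schur Complement

SchurCFCM shortens the random walks by using an additional root set $T$. It differs from ForestCFCM only in the estimate $\hat M$, so it suffices to show that this estimate is accurate. We do so with one moment bound (Lemma 4.2) and one perturbation identity (Lemma 4.3).

### A. Schur Complement and Its Properties

Let $T\subseteq V\setminus S$ with $1\le|T|\le c$, and let $U=V\setminus(S\cup T)$. In this section forests are rooted at $S\cup T$, while $M$ still means $M^S$.

Define the $V\times T$ matrix $K$ by $K_{vt}=\Pr(\rho_v=t)$. Starting Wilson's algorithm at $v$ shows that $\rho_v$ is distributed as the first node of $S\cup T$ hit by a walk from $v$. So $K$ equals $0$ on $S$, $I$ on $T$, and $-L_{UU}^{-1}L_{UT}$ on $U$. Consequently

$$
C=L_{TV}K=L_{TT}-L_{TU}L_{UU}^{-1}L_{UT}
$$

is the Schur complement of $L_{-S}$ onto $T$. It is symmetric and positive definite. Block inversion gives

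$$
M=M^{S\cup T}+KC^{-1}K^\top,\qquad C^{-1}=M_{TT}. \tag{7}
$$

Let $\bar K_{vt}$ be the fraction of $r'$ sampled forests with $\rho_v=t$, and let $\bar C=L_{TV}\bar K$. The estimator of [3] is

$$
\hat M=\bar X+\bar K\bar C^{-1}\bar K^\top, \tag{8}
$$

where $\bar X$ now estimates $M^{S\cup T}$. We choose

$$
B=\tau dc,\qquad\beta=\min\Big\{\frac\gamma{12},\frac1{2\sqrt c}\Big\},\qquad r'=\big\lceil5B\beta^{-2}\ln(2/p)\big\rceil .
$$

We use Bernstein's inequality for vectors, a standard consequence of [10, Theorem 3.4].

**Lemma 4.1 ([10]).** *Let $\xi$ be a random vector in Euclidean space with $\|\xi\|\le\Lambda$ and $\mathbb E\|\xi\|^2\le\sigma^2$. The average $\bar\xi$ of $r'$ independent copies satisfies*

$$
\Pr\big(\|\bar\xi-\mathbb E\xi\|>\beta\big)\le2\exp\Big(-\frac{r'\beta^2}{2\sigma^2+4\Lambda\beta/3}\Big).
$$

For $\Lambda=\sigma^2=2B$ and our parameters, this probability is at most $p$.

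Set $A=C^{-1/2}\bar CC^{-1/2}$. Set $g_t=C^{-1/2}e_t$ for $t\in T$, and $g_t=0$ for $t\in S$. By (7) and (1), $\|g_t\|^2=M_{tt}\le\tau$.

**Lemma 4.2.** *For each fixed $x\in\mathbb R^T$, we have $\|(A-I)x\|\le\beta\|x\|$, except with probability $p$.*

*Proof.* Assume $\|x\|=1$. Let $y=C^{-1/2}x$, extended by zero on $S$. Then $|y_t|=|g_t^\top x|\le\sqrt\tau$. The vector $Ax$ is the average of $r'$ independent copies of

$$
\xi=\sum_{t\in T}\sum_{v\sim t}(y_t-y_{\rho_v})\,g_t,
$$

and $\mathbb E\xi=x$. The sum has at most $dc$ terms, each of norm at most $2\tau$. So $\|\xi\|\le2B$.

For $t\in T$ and $t'\in S\cup T$, let $\kappa_{tt'}=\sum_{v\sim t}\Pr(\rho_v=t')$. By Cauchy–Schwarz,

$$
\mathbb E\|\xi\|^2\le B\sum_{t,t'}\kappa_{tt'}(y_t-y_{t'})^2 .
$$

For distinct $t,t'\in T$, we have $\kappa_{tt'}=-C_{tt'}=\kappa_{t't}$. Pairing these terms, and using $y=0$ on $S$, gives

$$
1=y^\top Cy=\sum_{t,t'}\kappa_{tt'}\,y_t(y_t-y_{t'})\ge\frac12\sum_{t,t'}\kappa_{tt'}(y_t-y_{t'})^2 .
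$$

Thus $\mathbb E\|\xi\|^2\le2B$, and Lemma 4.1 applies. $\blacksquare$

**Lemma 4.3.** *Except with probability $(n^2+3n)p$, the matrix (8) is well defined and accurate for $S$.*

*Proof.* Let $z_u=C^{-1/2}K^\top e_u$ and $\bar z_u=C^{-1/2}\bar K^\top e_u$. By (7), $\|z_u\|^2\le M_{uu}$. Except with the stated probability, the following hold.

1. Every entry of $\bar X$ is within $\delta$ of that of $M^{S\cup T}$, by Lemma 3.1.
2. $\|(A-I)x\|\le\beta\|x\|$ for all the vectors $x=e_t$ and $x=z_u$, by Lemma 4.2.
3. $\|\bar z_u-z_u\|\le\beta\sqrt{M_{uu}}$ for all $u$. For $u\in S$, both vectors vanish. For $u\notin S$, apply Lemma 4.1 to $\xi=g_{\rho_u}/\sqrt{M_{uu}}$, which satisfies $\|\xi\|^2\le\tau d\le B$.

By item 2, the Frobenius norm of $A-I$ is at most $\beta\sqrt c\le1/2$. So $A$ and $\bar C$ are invertible, and $\|A^{-1}\|\le2$. The $(v,u)$ entry of $\bar K\bar C^{-1}\bar K^\top-KC^{-1}K^\top$ is

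$$
\bar z_v^\top A^{-1}\bar z_u-z_v^\top z_u=(\bar z_v-z_v)^\top z_u+\bar z_v^\top A^{-1}(\bar z_u-Az_u).
$$

Items 2 and 3 give $\|\bar z_u-Az_u\|\le2\beta\sqrt{M_{uu}}$ and $\|\bar z_v\|\le(1+\beta)\sqrt{M_{vv}}$. The entry is therefore at most

$$
\big(\beta+4\beta(1+\beta)\big)\sqrt{M_{vv}M_{uu}}\le\frac\gamma2\sqrt{M_{vv}M_{uu}}
$$

in absolute value. By item 1 and (1), the error in $\bar X_{vu}$ obeys the same bound. Adding the two errors and using (7) proves accuracy. $\blacksquare$

### B. Algorithm Design and Analyses

> **Algorithm 2: SchurCFCM$(G,k,c,\epsilon)$**
>
> Let $T_0$ consist of $c$ nodes of largest degree. Run Algorithm 1, with step 2(a) replaced as follows whenever $T=T_0\setminus S_i$ is nonempty.
>
> - Sample $\max\{r,r'\}$ new forests rooted at $S_i\cup T$.
> - Form $\bar X$ from the first $r$ forests and $\bar K$ from the first $r'$, and define $\hat M$ by (8).

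**Theorem 4.4.** *For every connected unweighted graph, $2\le k<n$, $1\le c\le n$ and $0<\epsilon<1$, the output of Algorithm 2 satisfies (6), and hence (2), with probability at least $1-1/n$. Its expected running time is $O(k\epsilon^{-2}n\tau^2d^{2\tau+2}\log n)$.*

*Proof.* By Lemmas 3.1 and 4.3 and by (3), the hypothesis of Lemma 3.3 or Lemma 3.4 fails in a given round with probability at most $(n^2+4n)p\le3/(4n^2)$. The proof of Theorem 3.5 derives (6) from (4) and (5) alone, so it applies unchanged.

Each round has two additional costs. Sampling the $r'$ forests and recording their roots takes expected time

$$
O(r'm\tau)=O\big(\tau^2mdc\,(c+k\epsilon^{-2})\log n\big)\subseteq O\big(\epsilon^{-2}\tau^2d^2n^3\log n\big).
$$

Forming $\bar C^{-1}$, and then the diagonal and the sketch of $\bar K\bar C^{-1}\bar K^\top$, takes time $O(nc(c+w))\subseteq O(n^3)$. Since $n^2\le4d^{2\tau}$, both costs fit the stated bound. $\blacksquare$

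**Remark 4.5.** The pseudocode of [3] may end a round early using an empirical error bound. It does not specify how this bound is computed for the quotient $\Delta'$, and we do not analyze that test. Our approximation guarantees allow any stopping test which, in each round, accepts a node violating (4) or (5) with probability at most $1/(4n^2)$. For example, a correct certificate that $\Delta'(a)\approx_\theta\Delta(a,S)$ for all $a\notin S$ implies (5), by Lemma 2.1.

## V. Related Work

**Estimation by spanning trees.** The algorithms and estimators analyzed here are those of Xia and Zhang [3]. The closest precedent for Lemmas 3.1–3.3 is the work of Angriman *et al.* [11], which builds on Hayashi *et al.* [12]. They sum Kirchhoff's formula along BFS paths, use depth-first timestamps, and estimate the diagonal of $L^\dagger$ within an additive error. Liao *et al.* [13] also average flows routed on random spanning trees. The normalization by $C^{-1/2}$ in Section IV is the usual one in spectral sparsification [14].

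**Greedy node selection.** Supermodularity of $f$ was proved in [6] and [2]. The greedy recursion is that of Nemhauser *et al.* [15], and its tolerance of additive errors is well known (see, for example, [16]). Li *et al.* [2] and Fornace and Lindsey [17] approximate the gains within a relative error using Laplacian solvers. The running time in [2] is nearly linear in $km$ for fixed $\epsilon$, and we do not improve on it. The steps specific to the present paper are the column-length comparison in Lemma 3.4 and the treatment of the sampled Schur complement in Lemmas 4.2 and 4.3.

## VI. Conclusion

Greedy maximization of group CFCC needs only additive estimates of the inverse Laplacian submatrix. With the sample sizes reset accordingly, one selection lemma yields the approximation guarantee of both ForestCFCM and SchurCFCM. The guarantee holds on every connected unweighted graph, and the expected running time is within the bound stated by Xia and Zhang.
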